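# Graph Spectral Compressed Sensing without Restricted Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract**

This report gives a short, elementary proof of a corrected form of the Zhu–Rabbat recovery theorem for the partial graph Fourier ensemble. The printed theorem cannot be proved, because it is false. Plain ℓ₁ decoding fails for every decay rate $s>1$, and at $s=1$ a bound on the first coefficient is missing. We give counterexamples to both points and repair them. The repaired theorem keeps the original coherence condition, order of measurements and error bound for every $s>0$, and it holds for all signals simultaneously. Its decoder is plain ℓ₁ minimization for $s\le1$ and has weights $i^{s-1}$ for $s>1$. The proof uses a greedy iteration, Chebyshev's inequality and a union bound.

## 1 Introduction

Compressed sensing [1, 2] recovers a compressible vector from a few linear measurements. When the measurements are random rows of a square matrix, the classical theory asks for two things:

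1. orthogonal columns;
2. one bound on all the entries, independent of the dimension.

The eigenvectors of a graph Laplacian have the first property, but they can be strongly localized. Zhu and Rabbat [3] therefore measured the size of the entries one frequency band at a time.

**Definition 1.** Let $\Phi$ be a real $N\times N$ matrix with $\Phi^T\Phi=NI$, as in [3, Lemma 4.1]. The coherence of a set $T$ of columns is $\mu(T)=\max_{v}\max_{i\in T}|\Phi_{v,i}|$. It is always at least 1.

Can the decay of a signal make up for coherence that grows with the frequency? Theorem 3.1 of [3] asserts that it can. Suppose that the $j$th band of $K$ columns has coherence at most $Cj^{s-1}$, and that the $k$-term linear approximation error of $x$ is at most $Sk^{-s}$ for every $k\ge1$. The assertion is that, given $M\ge \mathrm{Const}\cdot K\ln(K/\delta)$ random rows, the ℓ₁ minimizer $x^*$ obeys

$$\|x-x^*\|_2\le C_0\ln\left\lceil\frac NK\right\rceil SK^{-s}+\frac{2}{\sqrt K}\sum_{i>K}|x_i| \tag{1}$$

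with probability $1-\delta$.

The argument in [3] combines the matrix concentration estimates of [4], the restricted amplification property of [5] and the restricted isometry argument of [6]. It has two gaps. Its inequality (14) needs blocks sorted by the size of the error $x^*-x$, whereas the bands are fixed. Its inequality (19) applies to that error a decay assumption made only on $x$. We show that these gaps cannot be filled.

The closest earlier work known to us is the entropic descent of Burstein, Iosevich and Krause [7, 8]. For matrices with entries of modulus one, the restricted isometry theorem of [7] has the logarithms needed at $s=1$. These papers pay for successive corrections from a single entropy budget, and they count the corrections on a sample rather than on all the rows. We use the same principle. Their proofs also require a grid of thresholds, a labelled predictor and its decoder, a weighted count of histories across levels, and estimates for sums of random signs.

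In this report none of those further steps is needed. Decoding depends only on the kernel of the sensing matrix, so we do not prove a two-sided isometry. For a kernel vector, a greedy iteration produces sets that the sample must miss, and a random half of a double sample misses a given set $D$ with probability at most $2^{-|D|}$. The same iteration handles the first $K$ columns and the growing coherence, so no matrix concentration is used either.

## 2 Notation and Definition

Fix $1\le K\le N$ and put $J=\lceil N/K\rceil$. We write $x_{\le k}$ for $x$ with all entries after the $k$th set to zero, and $x_{>k}=x-x_{\le k}$.

**Definition 2.** The set $\mathbb L_s(S)$ of $s$-linear compressible signals with constant $S$ consists of the $x\in\mathbb R^N$ with $\|x_{>k}\|_2\le Sk^{-s}$ for all $k\ge1$.

**Definition 3.** The bands are $T_j=\{i\le N:(j-1)K<i\le jK\}$ for $1\le j\le J$.

The sample $\Omega$ is a uniformly random set of $M$ rows, and $\Phi_\Omega$ is the corresponding submatrix. If $M\ge N$, all rows are taken.

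**Definition 4.** Put $r=\max\{s-1,0\}$ and $W(z)=\sum_{i=1}^N i^r|z_i|$. A decoded signal is any solution $x^*$ of

$$\min_z W(z)\quad\text{s.t.}\quad\Phi_\Omega z=\Phi_\Omega x. \tag{2}$$

For $s\le1$ this is plain ℓ₁ decoding.

## 3 Main Result

**Theorem 3.1.** *Let $s>0$ and $0<\delta<1$. Suppose that $\mu(T_j)\le Cj^{s-1}$ for all $j$, and that*

$$M\ge2^{15}C^2K\ln(2CK/\delta). \tag{3}$$

*Then, with probability at least $1-\delta$, for all $S$ and all $x\in\mathbb L_s(S)$ with $|x_1|\le S$, every solution of (2) satisfies*

$$\|x-x^*\|_2\le C_0\ln\left\lceil\frac NK\right\rceil SK^{-s}, \tag{4}$$

*where $C_0$ depends only on $s$. The condition on $x_1$ can be dropped if $K\ge8(r+1)\ln J$, or if the term $i=1$ is left out of $W$.*

The bound (4) is (1) without its second term. Three remarks complete the comparison with [3].

- Condition (3) follows from $M\ge\mathrm{Const}\cdot K\ln(K/\delta)$ with $\mathrm{Const}=2^{15}C^2(2+\log_2C)$, provided $K/\delta\ge2$. This excludes only $K=1$, $\delta>1/2$, where the logarithm degenerates.
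- The constant $C_0$ can be made as small as desired by enlarging Const. For an integer $b$, apply the theorem with $bK$ and $b^rC$ in place of $K$ and $C$. This gains a factor $b^{-s}$ in (4). If $bK\ge N$, all rows are sampled.
- For Bernoulli sampling with mean $M$, replace $2^{15}$ by $2^{17}$. Indeed $P(|\Omega|<M/2)\le e^{-M/8}\le\delta/2$, and otherwise the theorem applies with $\delta/2$, conditionally on $|\Omega|$.

Theorem 3.1 departs from the printed statement through the weights for $s>1$ and the condition on $x_1$. Neither change can simply be omitted.

**Proposition 3.2.** *For plain ℓ₁ decoding, the assertion (1) fails in each of the following cases, for every choice of Const and $C_0$ independent of $N$, $K$ and $x$:*

*(a) $s>1$ and $C=1$, even if $\|x\|_2\le S$ is required;*

*(b) $s=1$ and $C=\sqrt2$, if $x_1$ is unrestricted.*

*In both cases $\Phi$ can be the ordered Laplacian eigenbasis of a weighted graph with simple spectrum.*

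Besides [7, 8], the proof draws on mirror descent [9], the double sample of Vapnik and Chervonenkis [10], and sample compression [11]. Its last step is the standard cone inequality, as in [6]. Matching ℓ₁ weights to the sup norms of the basis is due to Rauhut and Ward [12]. The counterexamples are instances of the aliasing described by Adcock [13]. The second uses linear algebra over $\mathbb F_2$, in the spirit of [14].

## 4 Proof

Note that $C\ge\mu(T_1)\ge1$. If $s\le1/2$, then $1\le\mu(T_J)\le CJ^{-1/2}$, so $C^2K\ge N$. In that case, and also when $K=N$, condition (3) forces $M\ge N$ and hence $x^*=x$. We may therefore assume $s>1/2$, $J\ge2$ and $M<N$. Put

$$\omega_i=\lceil i/K\rceil^r,\qquad \ell=2(r+1)\ln J>1,$$

so that $|\Phi_{v,i}|\le C\omega_i$. We shall show that the kernel of $\Phi_\Omega$ is likely to miss the set

$$\mathcal H=\Big\{h\in\mathbb R^N:\ \|h\|_2^2=\ell/K,\quad\sum_{i>K}\omega_i|h_i|\le1\Big\}.$$

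The iteration is driven by the function

$$F(\theta)=\frac1{2K}\sum_{i\le K}\theta_i^2+\ln Z(\theta),\qquad Z(\theta)=\frac1{N-K}\sum_{i>K}\cosh\frac{\theta_i}{\omega_i}\ge1,$$

which has $F(0)=0$ and $\nabla F(0)=0$.

**Lemma 4.1.** *The second derivative of $F$ along any row of $\Phi$ is at most $2C^2$. Moreover, $\langle h,\theta\rangle-F(\theta)\le3\ell$ for all $h\in\mathcal H$ and $\theta\in\mathbb R^N$.*

*Proof.* Along a row, the quadratic term has second derivative at most $C^2$, and $(\ln Z)''\le Z''/Z\le C^2$. This proves the first claim.

For the second, the first $K$ coordinates contribute

$$\sum_{i\le K}\Big(h_i\theta_i-\frac{\theta_i^2}{2K}\Big)\le\frac K2\|h\|_2^2=\frac\ell2.$$

For $i>K$ put $p_i=\omega_i|h_i|$ and $u_i=e^{|\theta_i|/\omega_i-\ell}/Z$. Then

$$\sum p_i\le1,\qquad\sum p_i^2\le J^{2r}\ell/K,\qquad\sum u_i\le2Ne^{-\ell}\le KJ^{-2r}.$$

By $\ln u\le\sqrt u$ and Cauchy–Schwarz,

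$$\sum_{i>K}h_i\theta_i\le\sum_{i>K}p_i(\ln Z+\ell+\ln u_i)\le\ln Z+\ell+\sqrt\ell.$$

Adding the two bounds proves the claim. □

The next lemma says that the large entries of a measured vector can be located from a short description.

**Lemma 4.2.** *Let $M\ge200$, let $A$ consist of $2M$ rows of $\Phi$, with repetitions allowed, and put $\tau=C\sqrt{\ell/M}$. There are families $\mathcal D_0=\{\emptyset\},\mathcal D_1,\mathcal D_2,\dots$ of subsets of $\{1,\dots,2M\}$, with $|\mathcal D_m|\le M^{4m}$, that have the following property. For every $h\in\mathcal H$ there are sets $D_m\in\mathcal D_m$ and numbers $t_m$ such that $\sum_{m\ge0}t_m^2\le12C^2\ell$ and*

$$(Ah)_n\ne0\ \text{ for }n\in D_m,\qquad|(Ah)_n|\le2(|t_m|+\tau)\ \text{ for }n\notin D_m. \tag{5}$$

*Proof.* Let $a_n$ be the $n$th row of $A$, and start from $\theta^{0}=0$. Given $\theta^m$, put $g^m=A\nabla F(\theta^m)$. Let $\rho_m$ be an entry of $Ah-g^m$ of largest magnitude, and let $n_m$ be its position. Round $\rho_m$ toward zero to a multiple $t_m$ of $\tau$, and set

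$$\theta^{m+1}=\theta^m+\frac{t_m}{2C^2}\,a_{n_m},\qquad D_m=\{n:|g^m_n|>|t_m|+\tau\}.$$

Since $\|Ah-g^m\|_\infty\le|t_m|+\tau$, property (5) holds. Since $g^0=0$, we have $D_0=\emptyset$.

The function $G(\theta)=\langle h,\theta\rangle-F(\theta)$ has derivative $\rho_m$ along $a_{n_m}$ at $\theta^m$. Taylor's formula and Lemma 4.1 give

$$G(\theta^{m+1})-G(\theta^m)\ge\frac{t_m\rho_m}{2C^2}-\frac{t_m^2}{4C^2}\ge\frac{t_m^2}{4C^2}.$$

As $G(0)=0$ and $G\le3\ell$, we obtain $\sum t_m^2\le12C^2\ell$.

In particular $|t_m|/\tau\le\sqrt{12M}$, so each pair $(n_m,t_m)$ takes at most $2M(2\sqrt{12M}+1)\le M^2$ values. Given $A$, the first $m+1$ pairs determine $D_m$ without further reference to $h$. Hence, for $m\ge1$, at most $M^{2m+2}\le M^{4m}$ sets $D_m$ occur as $h$ ranges over $\mathcal H$. These form $\mathcal D_m$. □

We can now control the kernel.

**Theorem 4.3.** *Under (3), with probability at least $1-\delta$, every $h\in\ker\Phi_\Omega$ satisfies*

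$$\|h\|_2\le\sqrt{\ell/K}\,\sum_{i>K}\omega_i|h_i|. \tag{6}$$

*Proof.* A vector violating (6) has a multiple in $\mathcal H$, so it suffices to bound the probability $\pi$ that the kernel meets $\mathcal H$. We may draw the $M$ rows independently with replacement, because completing such a sample at random to a uniform $M$-element set only shrinks the kernel.

Draw $M$ further independent rows, and let $A$ consist of all $2M$. For an $M$-element set $I\subset\{1,\dots,2M\}$, let $E_I$ be the event that some $h\in\mathcal H$ has

$$Ah=0\ \text{ on }I\qquad\text{and}\qquad\|Ah\|_2^2\ge\frac{M\ell}{2K}.$$

By symmetry, $P(E_I)$ does not depend on $I$.

We first show that $\pi\le2P(E_I)$. Condition on the first $M$ rows, suppose that they annihilate some $h\in\mathcal H$, and fix this $h$. By orthogonality, $Y=\sum_{n>M}(Ah)_n^2$ has mean $M\ell/K$. Its terms are independent and at most $C^2(\sqrt K\|h\|_2+1)^2\le4C^2\ell$, so $\operatorname{Var}Y\le4C^2\ell\,\mathbb EY$. Chebyshev's inequality gives

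$$P(Y<\mathbb EY/2)\le16C^2K/M\le1/2,$$

as required.

It remains to show that $P(E_I)\le\delta/2$. We may choose $I$ at random, taking one element of each pair $\{n,n+M\}$ by independent fair coins. Condition on $A$. The set $I$ misses a fixed set $D$ with probability at most $2^{-|D|}$. Put $\Lambda=\lceil\log_2(3M^4/\delta)\rceil$. Outside an event of probability at most

$$\sum_{m\ge1}M^{4m}2^{-m\Lambda}\le\sum_{m\ge1}(\delta/3)^m\le\delta/2,$$

every $D\in\mathcal D_m$ that misses $I$ has $|D|\le m\Lambda$, for all $m\ge0$.

Assume this, and let $h\in\mathcal H$ satisfy $Ah=0$ on $I$. By (5), each of its sets $D_m$ misses $I$. So at most $m\Lambda$ entries of $Ah$ exceed $2(|t_m|+\tau)$ in magnitude. Sort the entries by decreasing magnitude. Those in places $m\Lambda+1,\dots,(m+1)\Lambda$ have squares at most $8t_m^2+8\tau^2$, and therefore

$$\|Ah\|_2^2\le8\Lambda\sum_mt_m^2+16M\tau^2\le112\,C^2\Lambda\ell.$$

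This rules out $E_I$ as soon as $M>224\,C^2K\Lambda$.

To check that (3) gives this inequality, put $X=2CK/\delta\ge2$ and let $M_0$ be the right side of (3). Then $M_0/\delta\le2^{15}X^3\le X^{18}$. Also $\Lambda\le7\ln(M/\delta)$, and $u/\ln(u/\delta)$ increases for $u\ge e$. Hence $M/\Lambda\ge M_0/(126\ln X)>224\,C^2K$. □

The rest of the argument is deterministic.

*Proof of Theorem 3.1.* Assume (6). Put $\sigma=s-r\in(1/2,1]$ and $c_s=2^r/(1-2^{1/2-\sigma})\ge1$. For $k\ge1$, Cauchy–Schwarz on the ranges $2^jk<i\le2^{j+1}k$ gives

$$W(x_{>k})\le\sum_{j\ge0}(2^{j+1}k)^r(2^jk)^{1/2-s}S=c_sSk^{1/2-\sigma}. \tag{7}$$

Take $q=K/(4\ell)$ and $k=\lfloor q\rfloor\le K/2$. Then

$$W(x_{>k})\le2c_sSq^{1/2-\sigma}. \tag{8}$$

For $q\ge1$ this follows from (7), since $k\ge q/2$. For $q<1$ it follows from $W(x)\le|x_1|+c_sS\le2c_sS$. This is the only use of $|x_1|\le S$, and it is unnecessary if $q\ge1$ or if $W$ omits its first term.

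Let $h=x^*-x\in\ker\Phi_\Omega$. From $W(x+h)\le W(x)$ and the triangle inequality,

$$W(h_{>k})\le W(h_{\le k})+2W(x_{>k})\le k^{r+1/2}\|h\|_2+2W(x_{>k}).$$

Since $\omega_i\le(2i/K)^r$ for $i>K$, inequalities (6) and (8) now give

$$\|h\|_2\le\frac{(2/K)^r}{2\sqrt q}\,W(h_{>k})\le\frac12\|h\|_2+2c_s(2/K)^rq^{-\sigma}S.$$

Thus $\|h\|_2\le2^{r+2}c_s(4\ell)^\sigma SK^{-s}$. As $(4\ell)^\sigma\le4\ell$, we obtain (4) with $C_0=2^{r+5}(r+1)c_s$. □

We finish with the counterexamples, which are independent of the proof above.

*Proof of Proposition 3.2.* Any $\Phi$ with $\Phi^T\Phi=NI$ and first column $\mathbf 1$ comes from a graph. Choose $0=\lambda_1<\lambda_2<\dots<\lambda_N$ with $\lambda_2,\dots,\lambda_N$ close to $N$. The symmetric matrix $N^{-1}\Phi\operatorname{diag}(\lambda)\Phi^T$ has zero row sums. It is close to $NI-\mathbf 1\mathbf 1^T$, so its off-diagonal entries are negative. It is therefore a weighted Laplacian with ordered eigenbasis $\Phi$.

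(a) Let $N=2^d$ and $K=d$, with $d$ large. Let $B$ be the largest power of two not exceeding $\min\{N/2,(N/(2K))^{2s-2}\}$. With $H_p$ the Sylvester–Hadamard matrix of order $p$, set

$$\Phi=\left[\ H_{N/2}\otimes\begin{pmatrix}1\\1\end{pmatrix}\ \ \middle|\ \ \sqrt B\,\big(I_B\otimes H_{N/(2B)}\big)\otimes\begin{pmatrix}1\\-1\end{pmatrix}\right].$$

Then $\Phi^T\Phi=NI$. A band that meets the second half has $j>N/(2K)$, so $\mu(T_j)\le j^{s-1}$ for all $j$. The rows fall into $B$ equal groups. For each group, some column equals $\pm\sqrt B$ on that group and zero elsewhere.

Take $x=e_1$ and $S=1$, so that every measurement equals 1. If $M\le\sqrt B/2$, the sampled rows lie in different groups with probability at least $1-\binom M2/B\ge7/8$. One column per sampled group then fits the data at total ℓ₁ cost $M/\sqrt B\le1/2$. Hence every ℓ₁ minimizer has $\|x^*\|_2\le1/2$, and so $\|x-x^*\|_2\ge1/2$.

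The right side of (1), however, is at most $C_0d^{1-s}\to0$. Since $\sqrt B$ grows exponentially in $d$, the choice $\delta=1/2$ and $M=\lceil\mathrm{Const}\cdot d\ln(2d)\rceil$ gives a contradiction for large $d$.

(b) Given $K$ and $M$, choose $d>2M$ with $N=4^d>K$. Start from the characters $\chi_{\alpha,\beta}$ of $\mathbb F_2^d\times\mathbb F_2^d$, with the constant character first. Replace each pair $\chi_{\alpha,\beta},\chi_{\beta,\alpha}$ with $\alpha\ne\beta$ by $(\chi_{\alpha,\beta}\pm\chi_{\beta,\alpha})/\sqrt2$. The resulting matrix has $\Phi^T\Phi=NI$ and coherence $\sqrt2$.

For any $\Omega$, the requirement that $\chi_{\alpha,\beta}=\chi_{\beta,\alpha}=1$ on $\Omega$ imposes $2M$ homogeneous linear equations on $(\alpha,\beta)$. The solution space has dimension greater than $d$, so it contains a point with $\alpha\neq\beta$. Thus some column equals $\sqrt2$ throughout $\Omega$.

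For $x=te_1\in\mathbb L_1(1)$ with $t>0$, every ℓ₁ minimizer therefore has $\|x^*\|_1\le t/\sqrt2$, and its error is at least $(1-2^{-1/2})t$. The right side of (1) does not depend on $t$, so (1) fails for large $t$. □

## 5 Conclusion

Decay of the graph Fourier coefficients does make up for growing coherence, with the number of measurements and the error that Zhu and Rabbat proposed. For $s\le1$, plain ℓ₁ decoding achieves this once the first coefficient is controlled. For $s>1$ it does not, and the weights $i^{s-1}$ restore the bound. Both cases follow from the kernel inequality (6), whose proof needs no isometry estimate and no outside theorem on random matrices.
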